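\documentclass[pre]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{A Short Proof of the Replica Formulas for Principal Component Analysis\\ of Heterogeneous and Convoluted Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accuracy of principal component analysis on a time series depends on how the noise varies across components and in time. Legenkaia, Bourdieu and Monasson computed this dependence with the replica method. They expressed the ground-state energy, the error on the modes and the error on the trajectory through one saddle point. We prove these formulas for any fixed number of modes, on both sides of the recovery transition. The proof uses only real matrices and their order: a Gaussian comparison bounds the noise, and an integration by parts traps the solution of the self-consistent equation between two mean resolvents. The saddle point is constructed explicitly, one mode at a time. We also show that, below the transition, isolated sources of noise must be excluded for the formulas to hold.
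\end{abstract}

\maketitle

\section{Introduction}

Principal component analysis (PCA) summarizes a recording of $N$ variables over $T$ time steps by a few modes and by the trajectory of the data along them. When $N$ and $T$ grow together, the errors on both persist. The benchmark is the spiked model $s_{i,t}=x_te_i+z_{i,t}$ with white noise $z$. There the top mode is correlated with $\mathbf e$ only above a critical signal strength, a fact derived with replicas \cite{RV,HR} and established rigorously \cite{BBP,Paul,BGN}.

Legenkaia, Bourdieu and Monasson \cite{LBM} added three features of real recordings: component-dependent noise levels, component-dependent convolution kernels, and sample-to-sample variations of the signal. Their main result gives the ground-state energy of PCA and its reconstruction errors in terms of a saddle point over $O(K^4)$ parameters, where $K$ is the number of modes. It rests on a replica-symmetric calculation, detailed in \cite{thesis}. We know of no earlier rigorous proof.

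The main obstacle is that each component has its own temporal noise covariance, and these matrices need not commute. This goes beyond heteroscedastic PCA \cite{HBF}. Two general theories locate the spectrum of such data. One controls the resolvent at complex arguments close to the real axis \cite{BGC,ZZXS}. The other compares the data with an operator from free probability \cite{BBvH,BCSvH}, whose edge is given by Lehner's formula \cite{Lehner,PvH}. Both have long proofs, and after either one the eigenvectors and the $K$-mode saddle point remain to be treated. We use neither. Our argument has three steps.
\begin{enumerate}
\item[(1)] A Gaussian comparison and the completion of a square bound the noise by a deterministic matrix.
\item[(2)] An integration by parts shows that the mean resolvent almost solves a self-consistent equation. This equation is convex, so its exact solution lies between two nearby mean resolvents.
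\item[(3)] Applied to suitable combinations of the signal vectors, the resolvent produces the principal modes. The equations obeyed by their moments are the saddle-point equations.
\end{enumerate}

Several ingredients are borrowed. The comparison process is that of Chevet and Gordon \cite{Gordon}, used block by block as in \cite{ABGVH}. Collins and Yamagishi \cite{CY} obtained one-sided bounds of Lehner's type by Gaussian comparison; see also \cite{Stojnic}. Integration by parts combined with a variance bound is classical \cite{HT}. The real resolvent of the free operator serves as a test point for Lehner's formula in \cite{PvH}; we use the mean resolvent of the random matrix in that role. The reduction of outliers to a finite matrix follows \cite{BGN}. Overlaps are obtained by perturbation in \cite{BCSvH}, and their link with the leading eigenmatrix of a positive map appears in \cite{Kunisky}.

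Section~\ref{sec:model} sets up the model. Section~\ref{sec:proof} states and proves the formulas. Section~\ref{sec:checks} examines a solvable case and the role of the hypotheses, and Section~\ref{sec:concl} concludes.

\section{Model and reconstruction errors}
\label{sec:model}

We write $^\dagger$ for the transpose, $\sym D=(D+D^\dagger)/2$, and $\preceq$ for the order on symmetric matrices. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The constants $c,C>0$ do not depend on $N$, and ``bounded'' means uniformly in $N$. For random quantities, $o(1)$ is meant in probability. An event holds with overwhelming probability (w.o.p.) if it fails with probability at most $Ce^{-cN}$.

\subsection{Data}

The latent modes $\mathbf e^{(1)},\dots,\mathbf e^{(K)}$ are orthogonal, with squared norm $N$, and $e_i\in\mathbb R^K$ collects their $i$-th entries. The calculation of \cite{LBM} concerns the smoothed data, to first order in the fluctuations of the kernels and of the signal:
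\begin{equation}
\bar s_{i,t}=\sum_k e_i^{(k)}\big(\bar x^{(k)}_t+\delta\bar x^{(k)}_t\big)+\sum_k e_i^{(k)}n^{(k)}_{i,t}+\bar z_{i,t}\ .
\end{equation}
Here $\bar x$ is the centered signal after convolution with the mean kernel and smoothing; all convolutions are periodic. The other three terms are independent centered Gaussian fields.
\begin{itemize}
\item The sample variations $\delta\bar x^{(k)}$ are independent over $k$, with temporal covariance $\xi_k^2\bar\Delta$.
\item The term $n_i^{(k)}$ is the smoothed response of the kernel fluctuation of probe $i$ to signal $k$. These terms are independent over $i$, and $\E\, n_i^{(k)}n_i^{(l)\dagger}=N\mathcal X^{(k,l)}$.
\item The measurement noises $\bar z_i$ are independent over $i$, with covariance $N\bar\sigma_i^2Z$, where $Z$ is circulant and $Z_{t,t}=1$.
\end{itemize}
The total noise of component $i$ thus has covariance $N\Sigma_i$, where
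\begin{equation}
\Sigma_i=\bar\sigma_i^2Z+\sum_{k,l}e_i^{(k)}e_i^{(l)}\mathcal X^{(k,l)}=\sum_\nu\omega_{i\nu}Z_\nu\ .
\end{equation}
The index $\nu$ is $0$ or a pair $(k,l)$, with $\omega_{i0}=\bar\sigma_i^2$, $Z_0=Z$, $\omega_{i(k,l)}=e_i^{(k)}e_i^{(l)}$ and $Z_{(k,l)}=\sym\mathcal X^{(k,l)}$.

PCA first subtracts time averages. This conjugates all temporal covariances by a projector, which we absorb in the notation. Dividing the centered data by $\sqrt{NT}$ gives the $N\times T$ matrix
\begin{equation}\label{eq:S}
S=LY^\dagger+B\ ,\qquad L=e/\sqrt N\ ,\qquad Y=(\bar x+\delta\bar x)/\sqrt T\ .
\end{equation}
Here $L^\dagger L=I_K$, and $B$ is independent of $Y$, with independent rows of law $\mathcal N(0,\Sigma_i/T)$.

\subsection{Observables}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $SS^\dagger$ and $v_k$ its unit eigenvectors. The inferred modes are $\mathbf v^{(k)}=\sqrt N v_k$. The inferred trajectories are $\sqrt T u_k$, with $u_k=S^\dagger v_k$. Write $L_k$ for the columns of $L$, and put $\chi_k=\bar x^{(k)}/\sqrt T$ and $\alpha=T/N$. The quantities of interest are
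\begin{equation}\label{eq:obs}
E_{GS}=\alpha\sum_{k\le K}\lambda_k\ ,\qquad
\rho^{kl}=\tfrac12(v_k-L_k)\cdot(v_l-L_l)\ ,\qquad
\epsilon^{kl}=(u_k-\chi_k)\cdot(u_l-\chi_l)\ .
\end{equation}
The sign and scale of $E_{GS}$ are those of the replica functional: it is the zero-temperature limit of the log-partition function divided by $\beta N$.

\subsection{Large-size limit}

We let $N\to\infty$ at fixed $K$ and $\alpha$. Reference \cite{LBM} does not list hypotheses, so we supply them.
\begin{itemize}
\item[(A1)] \emph{Scaling.} We have $c\preceq\E Y^\dagger Y\preceq C$. Before centering, $\max_i\|\Sigma_i\|\le C$ and $\xi_k^2\|\bar\Delta\|=o(T)$.
\item[(A2)] \emph{No isolated noise source.} For each fixed $p$, all bounded weights $\phi_i\ge0$ and all bounded $D\succeq0$, the first and $p$-th largest eigenvalues of $\frac1T\sum_i\phi_i\Sigma_i$ differ by $o(1)$. The same holds for $\diag_i(\frac1T\Tr\Sigma_iD)$.
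\end{itemize}
Hypothesis (A2) is needed only if some mode is not recovered, and it cannot then be dropped (Section~\ref{sec:checks}). It holds, for instance, when the $\Sigma_i$ are circulant with equicontinuous symbols and each is within $o(1)$ of a diverging number of others.

Restoring the time averages in the trajectories changes $\epsilon$ by $o(1)$. Indeed, the averages of $\delta\bar x$ have variance $o(1)$. Those of the noise are independent of $S$, because the constant vector is an eigenvector of each $\Sigma_i$, so their contribution has variance $O(1/T)$.

\section{Derivation of the reconstruction errors}
\label{sec:proof}

\subsection{Ground-state energy and order parameters}

The order parameters are $K\times K$ matrices $R,\hat R$ and symmetric $K\times K$ matrices $\hat U,W_\nu,\hat W_\nu,M_\nu,\hat M_\nu$. In \cite{LBM}, $W_0$ and $M_0$ are called $W$ and $M$, while $W_{(k,l)}$ and $M_{(k,l)}$ form the tensors $v$ and $q$. Let $\Omega_0$ be the $KT\times KT$ matrix with blocks $\bar x^{(k)}\bar x^{(l)\dagger}$, and let $\Omega=\Omega_0+\diag(\xi^2)\otimes\bar\Delta$. Put
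\begin{align*}
P_i&=\hat U+\sum_\nu\omega_{i\nu}\hat W_\nu\ ,&
Q_i&=P_i^{-1}\Big(\hat Re_ie_i^\dagger\hat R^\dagger-\sum_\nu\omega_{i\nu}\hat M_\nu\Big)P_i^{-1}\ ,\\
H&=\Big(I-2\sum_\nu W_\nu\otimes Z_\nu\Big)^{-1},&
V&=\sum_\nu M_\nu\otimes Z_\nu+(R\otimes I)\,\Omega\,(R\otimes I)^\dagger\ .
\end{align*}
The replica functional is
\begin{equation}\label{eq:E}
\mathcal E=\frac1{2N}\sum_i\Tr P_iQ_i+\frac1N\Tr HV+\frac12\Tr\hat U+\Tr\hat RR^\dagger+\frac12\sum_\nu\Tr\big(\hat W_\nu M_\nu+\hat M_\nu W_\nu\big)\ .
\end{equation}

It has several stationary points. To single out the relevant one, consider the equations
\begin{equation}\label{eq:gh}
\frac1{g_i}=\lambda-\frac1T\Tr\Sigma_ih\ ,\qquad h^{-1}=I-\frac1T\sum_ig_i\Sigma_i
\end{equation}
for $g=\diag(g_i)\succ0$ and a $T\times T$ matrix $h\succ0$. Let $\lambda_*$ be the infimum of the $\lambda$ for which they have a solution. For $\lambda>\lambda_*$, take the least solution, and let $\kappa_1(\lambda)\ge\dots\ge\kappa_K(\lambda)$ be the eigenvalues of $\mathsf g\mathsf h$, where
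\begin{equation}
\mathsf g=L^\dagger gL\ ,\qquad\mathsf h=\E\,Y^\dagger hY\ .
\end{equation}
Put $\bar\kappa_k=\lim_{\delta\downarrow0}\lim_N\kappa_k(\lambda_*+\delta)$. Call mode $k$ \emph{recovered} if $\bar\kappa_k>1$, and let $K_+$ be the number of such modes. Define $\theta_k$ by
\begin{equation}
\kappa_k(\theta_k)=1\quad(k\le K_+)\ ,\qquad\theta_k=\lambda_*\quad(k>K_+)\ .
\end{equation}
Section~\ref{sec:det} shows that these definitions make sense. We take $\lambda_*$, the monotone functions $\kappa_k(\lambda_*+\cdot)$ and the $\theta_k$ to converge. By Helly's selection theorem, every sequence of models has a subsequence along which they do.

Eigenvectors are defined only up to sign. For $k\le K_+$ we choose the sign that matches the saddle point; if several $\theta_k$ have the same limit, we likewise choose an orthonormal basis of the span of their eigenvectors. For $k>K_+$ we draw independent fair signs. Below, $\Tr_T$ is the partial trace over time.

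\begin{theorem}
Assume (A1), and also (A2) if $K_+<K$. For large $N$, $\mathcal E$ has a stationary point with $P_i\succ0$, $H\succ0$ and $\hat U=2\alpha\diag(\theta_k)$, at which the rows $k>K_+$ of $R$ vanish and the following hold.
\begin{itemize}
\item[(i)] $\lambda_k-\theta_k\to0$ for $k\le K$, and $E_{GS}-\mathcal E\to0$, in probability and in mean.
\item[(ii)] The mean errors are
\begin{equation}\label{eq:errors}
\E\rho=I-\sym R+o(1)\ ,\qquad
\E\epsilon=\frac1T\sym\Tr_T\big[\Omega_0-2H(R\otimes I)\Omega_0+HVH\big]+o(1)\ .
\end{equation}
\item[(iii)] If no $\bar\kappa_k$ equals $1$, then $v_k\cdot L_l=R^{kl}+o(1)$ for all $k,l\le K$. Hence the formula for $\rho$ holds without the expectation. So does the formula for $\epsilon$ if, in addition, $K_+=K$ or $\bar\kappa_1<\infty$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) are the result of \cite{LBM}, with the following corrections to the printed expressions. The signal term $\Omega_0$ is absent from their energy, although their noiseless solution contains it. We do not rescale $\bar\Delta$ by $N$, in agreement with their one-mode formula. Their expression for $\epsilon$ involves only smoothed quantities, so we project the smoothed data. That expression must be symmetrized and normalized by $T$ rather than $N$. It also contains one more trace, which we read as the vanishing contribution of the time averages.

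Besides linear algebra, the proof uses four textbook facts.
\begin{itemize}
\item[(F1)] If two continuous Gaussian processes on a compact set have equal means, the one with larger increment variances has the larger expected supremum (Sudakov--Fernique \cite{Vitale}).
\item[(F2)] An $\ell$-Lipschitz function $\varphi$ of a standard Gaussian vector $\gamma$ satisfies $\E\gamma_j\varphi=\E\partial_j\varphi$, $\operatorname{Var}\varphi\le\ell^2$ and $\mathbb P(|\varphi-\E\varphi|>t)\le2e^{-t^2/2\ell^2}$ \cite{BLM}.
\item[(F3)] For smooth $f$, the derivative of $X\mapsto f(X)$ at a symmetric matrix multiplies entries, in an eigenbasis, by the divided differences of $f$ at the eigenvalues \cite{Bhatia}.
\item[(F4)] An order-preserving linear map on symmetric matrices has a positive semidefinite eigenvector for its spectral radius \cite{BP}.
\end{itemize}

\subsection{Response of the noise}

With independent standard Gaussians $\gamma_j$ and deterministic symmetric matrices $A_j$, write
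\[
\cB=\begin{pmatrix}0&B\\B^\dagger&0\end{pmatrix}=\sum_j\gamma_jA_j\ ,\qquad
\Lambda_\lambda=\diag(\lambda I_N,I_T)\ ,\qquad\Pi=\diag(I_N,0)\ ,
\]
and define
\[
\cS[X]=\sum_jA_jXA_j\ ,\qquad\Psi(X)=X^{-1}+\cS[X]\ ,\qquad\cT_X[D]=X^{-1}DX^{-1}-\cS[D]\ .
\]
Thus $-\cT_X$ is the derivative of $\Psi$. The map $\cS$ is self-adjoint, preserves order and preserves block-diagonal matrices. If $X^{\rm c}$ and $X^{\rm t}$ denote the component and time blocks on the diagonal of $X$, then
\begin{equation}\label{eq:blocks}
\cS[X]^{\rm c}=\diag_i\Big(\frac1T\Tr\Sigma_iX^{\rm t}\Big)\ ,\qquad\cS[X]^{\rm t}=\frac1T\sum_iX^{\rm c}_{ii}\,\Sigma_i\ .
\end{equation}
Equation~\eqref{eq:gh} therefore reads $\Psi(\diag(g,h))=\Lambda_\lambda$. By (A1),
\begin{equation}\label{eq:small}
\Big\|\sum_jt_jA_j\Big\|_F\le\frac{C|t|}{\sqrt N}\ ,\qquad\|\cS[I]\|\le C\ ,\qquad\|\cS[D]\|\le\frac{C\|D\|_F}{\sqrt N}\ .
\end{equation}
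For the last bound, note that $|a'^\dagger\cS[ab^\dagger]b'|=|\E(a'^\dagger\cB a)(b^\dagger\cB b')|\le C/N$ for unit vectors. Hence $\|\cS[ab^\dagger]\|_F\le C/\sqrt N$, and self-adjointness gives the claim.

Lemmas~\ref{lem:order} and \ref{lem:ibp} and Proposition~\ref{prop:res} below hold, with the same proofs, when $\cB$ is replaced by $I_n\otimes\cB$ for fixed $n$.

\subsubsection{The self-consistent equation}
\label{sec:det}

Call a symmetric matrix $\Lambda$ \emph{admissible} if $\Psi(X)\preceq\Lambda$ for some $X\succ0$.

\begin{lemma}\label{lem:order}
(a) If $\Lambda$ is admissible, there is a least such $X$, denoted by $\cM(\Lambda)$, and $\Psi(\cM(\Lambda))=\Lambda$.

(b) Suppose $0\prec X\preceq X^+$ and $\Psi(X^+)\prec\Psi(X)$. Then $\mathcal K[D]=X\cS[D]X$ has spectral radius below $1$, the map $\cT_X^{-1}[D]=\sum_{n\ge0}\mathcal K^n[XDX]$ preserves order, and
\begin{equation}\label{eq:tangent}
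X'-X\succeq\cT_X^{-1}\big[\Psi(X)-\Psi(X')\big]\qquad\text{for all }X'\succ0\ .
\end{equation}
\end{lemma}

\begin{proof}
(a) Iterate $X_{n+1}=(\Lambda-\cS[X_n])^{-1}$ from $X_0=0$. If $\Psi(X)\preceq\Lambda$ and $X_n\preceq X$, then $\Lambda-\cS[X_n]\succeq X^{-1}$. So the iterates are well defined, increase, and stay below every such $X$. Their limit is $\cM(\Lambda)$.

(b) Convexity of the matrix inverse gives $\cT_X[X'-X]\succeq\Psi(X)-\Psi(X')$. For $X'=X^+$, this shows that $D=X^+-X$ satisfies $D\succ\mathcal K[D]\succeq0$. Hence $\mathcal K[D]\preceq tD$ for some $t<1$. Every symmetric matrix lies between two multiples of $D$, so the series converges geometrically. Applying it to the convexity inequality gives \eqref{eq:tangent}.
\end{proof}

For $\Lambda=\diag(\lambda I_N,\mu I_T)$ with $\lambda,\mu>0$, the iterates have the form $\diag(g,h)$ with $g$ diagonal. The substitution $(g,h)\to(g/\mu,\mu h)$ shows that
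\begin{equation}\label{eq:scale}
\diag(\lambda I_N,\mu I_T)\text{ is admissible}\iff\Lambda_{\lambda\mu}\text{ is admissible}.
\end{equation}
Since $\Psi(I)\preceq C$, the number $\lambda_*$ is bounded. By minimality and the convexity of $\Psi$, the function $\cM$ is nonincreasing and convex. For admissible $\Lambda$ and $s>0$, it follows that
\begin{equation}\label{eq:Mbound}
\cM(\Lambda+s)^{-1}\succeq\Lambda+s-\cS[\cM(\Lambda)]\succeq s\ .
\end{equation}
Thus $g$ and $h$ are continuous above $\lambda_*$, and bounded at a fixed distance from it. Both $\lambda g_i=1+\frac{g_i}T\Tr\Sigma_ih\ge1$ and $h\succeq I$ are nonincreasing in $\lambda$. Therefore
\begin{equation}\label{eq:mono}
\lambda\,\kappa_k(\lambda)\text{ is continuous, nonincreasing and at least }c\ .
\end{equation}
For $k\le K_+$, the root $\theta_k$ is then unique and lies in $[\lambda_*+c,C]$. If $K_+<K$, then $\lambda_*\ge c$.

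\subsubsection{Upper bound on the noise}

\begin{lemma}\label{lem:sf}
Let $X=\diag(g,h)\succ0$ be any bounded deterministic matrix with $g$ diagonal. For each $\eta>0$, $\cB\preceq\Psi(X)+\eta$ w.o.p.
\end{lemma}

\begin{proof}
By (F2) and \eqref{eq:small}, it suffices to show that $\E\lambda_{\max}(\cB-\Psi(X))\le o(1)$. The $\Sigma_i$ lie in a bounded subset of a space of dimension at most $K^2+1$. Given $\eta'>0$, we can thus split the components into a bounded number of classes $m$, with matrices $\Gamma_m$ such that $\Sigma_i\preceq\Gamma_m\preceq\Sigma_i+\eta'$ in class $m$. Replacing $\Sigma_i$ by $\Gamma_m$ adds independent centered noise to $\cB$, which raises the expectation by Jensen's inequality. It also changes $\Psi(X)$ by $O(\eta')$. So we may assume $\Sigma_i=\Gamma_m$.

For $w=(v,u)$, let $v_m$ be the part of $v$ in class $m$, and put $u_m=\Gamma_m^{1/2}u$. With independent standard Gaussian matrices $\Xi_m$ and vectors $\gamma_m,\gamma'_m$, compare
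\[
v^\dagger Bu=\frac1{\sqrt T}\sum_mv_m^\dagger\Xi_mu_m
\qquad\text{and}\qquad
w\cdot\mathbf j(w)\ ,\quad
\mathbf j(w)=\frac1{\sqrt T}\Big((|u_m|\gamma_m)_m\,,\ \sum_m|v_m|\Gamma_m^{1/2}\gamma'_m\Big).
\]
Between $w$ and $w'$, the increment variance of the second process exceeds that of the first by
\[
\frac1T\sum_m\Big[\big(|u_m||v_m|-|u'_m||v'_m|\big)^2+2\big(|u_m||u'_m|-u_m\cdot u'_m\big)\big(|v_m||v'_m|-v_m\cdot v'_m\big)\Big]\ge0\ .
\]
By (F1) and the inequality $2w\cdot\mathbf j\le w^\dagger X^{-1}w+\mathbf j^\dagger X\mathbf j$,
\[
\E\lambda_{\max}(\cB-\Psi(X))\le\E\sup_{|w|=1}\big\{\mathbf j(w)^\dagger X\mathbf j(w)-w^\dagger\cS[X]w\big\}\ .
\]
Now
\[
\mathbf j^\dagger X\mathbf j=\sum_m|u_m|^2\,\frac1T\sum_{i\in m}g_i\gamma_{m,i}^2+\sum_{m,m'}|v_m||v_{m'}|\,\frac1T\gamma_m'^{\,\dagger}\Gamma_m^{1/2}h\,\Gamma_{m'}^{1/2}\gamma'_{m'}\ .
\]
Its mean is $w^\dagger\cS[X]w$ by \eqref{eq:blocks}. It has a bounded number of random coefficients, each of variance $O(1/N)$. The expected supremum is therefore $o(1)$.
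\end{proof}

Taking $X=I$ and using (F2), we see that $\|\cB\|=\lambda_{\max}(\cB)$ has bounded moments. If $\lambda\in[\lambda_*+c,C]$, then $\Lambda_\lambda-3s$ is admissible for some fixed $s>0$, by \eqref{eq:scale}. The matrix $X=\cM(\Lambda_\lambda-2s)$ is bounded by \eqref{eq:Mbound}, and the lemma gives
\begin{equation}\label{eq:gap}
\Lambda_\lambda-\cB\succeq s\quad\text{w.o.p.}
\end{equation}
In particular, $\|B\|^2\le\lambda_*+o(1)$.

\subsubsection{The mean resolvent}

Fix $\delta>0$. Let $f>0$ be smooth and nonincreasing, constant on $(-\infty,0]$, and equal to $1/x$ for $x\ge\delta$. Constants may now depend on $\delta$.

\begin{lemma}\label{lem:ibp}
Let $\Lambda$ be bounded and symmetric, let $\bar G=\E f(\Lambda-\cB)$, and let $p$ be the number of eigenvalues of $\Lambda-\cB$ below $\delta$. Then $c\preceq\bar G\preceq C$, and
\[
\Psi(\bar G)=\Lambda+D_1+D_2\ ,\qquad\|D_1\|\le C/\sqrt N\ ,\qquad\|D_2\|_F\le C\sqrt{\E p}\ .
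\]
\end{lemma}

\begin{proof}
The bounds on $\bar G$ hold because $f$ is bounded and $\|\cB\|\le C$ with probability at least $1/2$. Put $G=f(\Lambda-\cB)$, and let $\mathsf P$ project on the $p$ low eigenvectors. The matrix $(\Lambda-\cB)G-I$ has Frobenius norm at most $C(1+\|\cB\|)\sqrt p$.

The divided difference of $1/x$ is $-1/(xy)$. So (F3) gives $\partial_jG=GA_jG+O_j$ with $\|O_j\|_F\le C\|\mathsf PA_j\|_F$. By Cauchy--Schwarz,
\[
\Big\|\sum_jA_jO_j\Big\|_F^2\le\|\cS[I]\|\sum_j\|O_j\|_F^2\le C\Tr\mathsf P\cS[I]\le Cp\ .
\]
Since $\E\cB G=\sum_jA_j\E\partial_jG$, we obtain $\Lambda\bar G-\E\,\cS[G]G=I$ up to an error $C\sqrt{\E p}$ in Frobenius norm.

For a unit vector $a$, each of the $O(N)$ coordinates of $\cS[G]a$ is $(C/N)$-Lipschitz in $\gamma$, by (F3) and \eqref{eq:small}. Hence $\E|\cS[G-\bar G]a|^2\le C/N$, and $\|\E\,\cS[G]G-\cS[\bar G]\bar G\|\le C/\sqrt N$. Multiplying on the right by $\bar G^{-1}$ ends the proof.
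\end{proof}

\begin{proposition}\label{prop:res}
Let $\Lambda$ be bounded, with $\Lambda-\cB\succeq c$ w.o.p. Then $\Lambda$ is admissible for large $N$, and Lemma~\ref{lem:order}(b) applies to $X=\cM=\cM(\Lambda)$. For bounded vectors $a,b$ and bounded symmetric $D$, the matrix $\cT_\cM^{-1}[D]$ is bounded, and $G=(\Lambda-\cB)^{-1}$ satisfies
\begin{equation}\label{eq:res}
a^\dagger Gb=a^\dagger\cM b+o(1)\ ,\qquad a^\dagger GDGb=a^\dagger\cT_\cM^{-1}[D]\,b+o(1)\ .
\end{equation}
\end{proposition}

\begin{proof}
Take $\delta=c/2$ and $\bar G_s=\E f(\Lambda+s-\cB)$. For fixed $0<s<\delta$ and large $N$, Lemma~\ref{lem:ibp} gives
\[
\Psi(\bar G_{-s})\prec\Lambda\prec\Psi(\bar G_s)\ ,\qquad\text{while}\qquad\bar G_s\preceq\bar G_0\preceq\bar G_{-s}\preceq\bar G_s+Cs\ .
\]
Lemma~\ref{lem:order}(a) gives $\cM\preceq\bar G_{-s}$. Part (b), with $X=\bar G_s$ and $X^+=\bar G_{-s}$, gives $\cM\succeq\bar G_s$. As $s$ is arbitrary, $\|\cM-\bar G_0\|\to0$. The variance of $a^\dagger f(\Lambda-\cB)b$ is $O(1/N)$, and the first formula follows.

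Part (b) also applies to $X=\cM$, with the same $X^+$. For small fixed $t$ of either sign, it yields
\[
t\,\cT_\cM^{-1}[D]\preceq\cM(\Lambda-tD)-\cM\ .
\]
This bounds $\cT_\cM^{-1}[D]$. Using the first formula at $\Lambda$ and at $\Lambda-tD$, we get
\[
t\,a^\dagger\cT_\cM^{-1}[D]a\le t\,a^\dagger GDGa+Ct^2+o(1)\ .
\]
Let $N\to\infty$, then $t\to0^\pm$, and polarize.
\end{proof}

The estimates are uniform in $a$ and $b$. They therefore extend to random vectors that are independent of $B$ and bounded in probability.

\subsubsection{The edge of the noise spectrum}

\begin{lemma}\label{lem:edge}
Assume (A2) and $\lambda_*\ge c$. For each fixed $p$, the $p$-th eigenvalue of $BB^\dagger$ is $\lambda_*+o(1)$.
\end{lemma}

\begin{proof}
Only the lower bound remains. Singular values concentrate, by (F2). If the bound fails, there are $\eta>0$ and a subsequence along which this eigenvalue is w.o.p.\ below $\lambda-\eta$, where $\lambda=\lambda_*-\eta$. The singular value decomposition of $B$ splits $\Lambda_\lambda-\cB$ into blocks of size at most two. It shows that, w.o.p., fewer than $p$ eigenvalues of this matrix lie below some fixed $\delta>0$.

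By Lemma~\ref{lem:ibp}, $\Lambda_\lambda-\cS[\bar G]$ is within bounded Frobenius distance of $\bar G^{-1}\succeq c$. So only a bounded number of its eigenvalues lie below $c/2$. The symmetry $B\to-B$ makes $\bar G$ block diagonal. By \eqref{eq:blocks} and (A2), no eigenvalue then lies below $c/3$.

Thus $X=(\Lambda_\lambda-\cS[\bar G])^{-1}$ is positive, and $\|X-\bar G\|_F\le C$. By \eqref{eq:small}, $\Psi(X)=\Lambda_\lambda+\cS[X-\bar G]=\Lambda_\lambda+o(1)$. Now \eqref{eq:scale} gives $\lambda_*\le\lambda+o(1)$, a contradiction.
\end{proof}

\subsection{Solving the saddle-point equations}
\label{sec:saddle}

Put $\cM_k=\cM(\Lambda_{\theta_k})=\diag(g(\theta_k),h(\theta_k))$, and define the self-adjoint maps $\cT_{kl}[D]=\cM_k^{-1}D\cM_l^{-1}-\cS[D]$. We construct vectors $r_k,\hat r_k\in\mathbb R^K$ and matrices $\cQ_{kl}=\cQ_{lk}^\dagger$ such that, with $a_k=(L\hat r_k,Yr_k)$,
\begin{equation}\label{eq:system}
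r_k=\mathsf g(\theta_k)\hat r_k\ ,\qquad\hat r_k=\mathsf h(\theta_k)r_k\ ,\qquad\cT_{kl}[\cQ_{kl}]=\E\,a_ka_l^\dagger\ ,\qquad\Tr\cQ^{\rm c}_{kl}=\delta_{kl}\ .
\end{equation}
One identity will be useful. By \eqref{eq:gh}, $\cT_{kl}[\diag(g(\theta_k),-h(\theta_l))]=\diag(\theta_lI,-I)$. Pairing this with $\cQ_{kl}$ and using only the first three equations of \eqref{eq:system}, we find
\begin{equation}\label{eq:ward}
\theta_l\Tr\cQ_{kl}^{\rm c}-\Tr\cQ_{kl}^{\rm t}=\hat r_k^\dagger\mathsf g(\theta_k)\hat r_l-r_k^\dagger\mathsf h(\theta_l)r_l=0\ .
\end{equation}

\subsubsection{Recovered modes}

By \eqref{eq:gap}, Proposition~\ref{prop:res} applies to $I_{K_+}\otimes\cB$ and $\Lambda=\bigoplus_{k\le K_+}\Lambda_{\theta_k}$. Here $\cM=\bigoplus\cM_k$, and $\cT_\cM$ acts on block $(k,l)$ as $\cT_{kl}$. So the third equation of \eqref{eq:system} determines $\cQ_{kl}$.

If exactly $d$ of the $\theta_k$ are equal to a given value, the first two equations have a $d$-dimensional solution space at that value. On this space, $\E\,a^\dagger\cT_{kk}^{-1}[\Pi]a\ge|\hat r|^2/\theta_k^2$, because $\cT_{kk}^{-1}[\Pi]\succeq\cM_k\Pi\cM_k$. Choose a basis that is orthonormal for this quadratic form. Then $r_k$ and $\hat r_k$ are bounded, and $\Tr\cQ^{\rm c}_{kl}=\delta_{kl}$ whenever $\theta_k=\theta_l$. When $\theta_k\ne\theta_l$, exchanging $k$ and $l$ in \eqref{eq:ward} gives $\Tr\cQ_{kl}^{\rm c}=0$.

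\subsubsection{Other modes}

Fix $N$ and let $\lambda\downarrow\lambda_*>0$. Each $g_i$ stays bounded, since $g_i\Sigma_i\preceq T$, and $g_i=1/\lambda$ if $\Sigma_i=0$. So does $h$, since \eqref{eq:gh} gives $\Tr h=T+\sum_i(\lambda g_i-1)$. The solution therefore increases to a limit $\cM_*=\cM(\Lambda_{\lambda_*})$.

The map $\cM_*\cS[\cdot]\cM_*$ has spectral radius at most $1$, by continuity and Lemma~\ref{lem:order}(b) with $X=\cM(\Lambda_\lambda)$ and $X^+=\cM(\Lambda_\lambda-s)$. It has the eigenvalue $1$: otherwise the inverse function theorem would solve $\Psi(X)=\Lambda_\lambda$ for some $\lambda<\lambda_*$. By (F4), it fixes a nonzero $\cQ_*\succeq0$. If $\cQ_*^{\rm c}$ vanished, so would $\cQ_*^{\rm t}$, by \eqref{eq:blocks}. We can thus normalize $\Tr\cQ_*^{\rm c}=1$.

For $k>K_+$, set $r_k=\hat r_k=0$, $\cQ_{kk}=\cQ_*$, and $\cQ_{kl}=0$ for $l\ne k$. This completes the solution of \eqref{eq:system}.

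\subsubsection{The stationary point}

Differentiating \eqref{eq:E} gives the saddle-point equations
\begin{align}
W_\nu&=\frac1N\sum_i\omega_{i\nu}P_i^{-1}\ ,&\hat W_\nu&=-\frac2N\Tr_T\big[H(I\otimes Z_\nu)\big]\ ,\label{eq:sp1}\\
R&=-\frac1N\sum_iP_i^{-1}\hat Re_ie_i^\dagger\ ,&\hat R&=-\frac2N\Tr_T\big[H(R\otimes I)\Omega\big]\ ,\label{eq:sp2}\\
M_\nu&=\frac1N\sum_i\omega_{i\nu}Q_i\ ,&\hat M_\nu&=-\frac4N\Tr_T\big[HVH(I\otimes Z_\nu)\big]\ ,\label{eq:sp3}
\end{align}
together with $\frac1N\sum_iQ_i=I$. Take $\hat U=2\alpha\diag(\theta_k)$. Let $R$ have rows $r_k$, let $\hat R$ have rows $-2\alpha\hat r_k$, and set
\begin{align*}
W_\nu^{kl}&=\frac{\delta_{kl}}{2T}\sum_i\omega_{i\nu}g_i(\theta_k)\ ,&\hat W_\nu^{kl}&=-\frac{2\delta_{kl}}N\Tr Z_\nu h(\theta_k)\ ,\\
M_\nu^{kl}&=\sum_i\omega_{i\nu}(\cQ^{\rm c}_{kl})_{ii}\ ,&\hat M_\nu^{kl}&=-4\alpha\Tr Z_\nu\cQ_{kl}^{\rm t}\ .
\end{align*}
By \eqref{eq:gh}, $P_i=2\alpha\diag_k(1/g_i(\theta_k))$ and $H=\bigoplus_kh(\theta_k)$, so \eqref{eq:sp1} holds. Equations \eqref{eq:sp2} are the first two equations of \eqref{eq:system}. The two diagonal blocks of the third equation give
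\begin{equation}\label{eq:Q}
Q_i^{kl}=g_i(\theta_k)g_i(\theta_l)\Big[(e_i\cdot\hat r_k)(e_i\cdot\hat r_l)+\frac1\alpha\Tr\Sigma_i\cQ_{kl}^{\rm t}\Big]=N(\cQ^{\rm c}_{kl})_{ii}\ ,\qquad(HVH)^{kl}=T\cQ_{kl}^{\rm t}\ .
\end{equation}
This proves \eqref{eq:sp3} and the normalization, so the point is stationary.

Multiplying $R,\hat R$ by $t$ and $M_\nu,\hat M_\nu$ by $t^2$ multiplies $\mathcal E-\frac12\Tr\hat U$ by $t^2$. This difference therefore vanishes at every stationary point. With \eqref{eq:ward} and \eqref{eq:Q}, we conclude that
\begin{equation}\label{eq:value}
\mathcal E=\tfrac12\Tr\hat U=\alpha\sum_k\theta_k\ ,\qquad\frac1T\Tr_T(HVH)=\diag(\theta_k)\ .
\end{equation}

\subsection{Values of the observables}

We now prove (i)--(iii). Put $\cF=\diag(L,Y)$ and $\cA=\cF\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)\cF^\dagger$, so that $\cA+\cB=\left(\begin{smallmatrix}0&S\\S^\dagger&0\end{smallmatrix}\right)$. For bounded deterministic $D$ and $b$, the entries of $\cF^\dagger D\cF$ and $\cF^\dagger b$ have variance at most $C\max_k\xi_k^2\|\bar\Delta\|/T=o(1)$. We replace them by their means without further comment. All quantities in \eqref{eq:obs} are at most $C(1+\|S\|^2)$, which has bounded moments, so their convergence in probability implies convergence in mean.

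For $\lambda\in[\lambda_*+c,C]$, let $G(\lambda)=(\Lambda_\lambda-\cB)^{-1}$. By \eqref{eq:gap} and \eqref{eq:res},
\begin{equation}\label{eq:FGF}
\cF^\dagger G(\lambda)\cF=\diag(\mathsf g,\mathsf h)+o(1)\ .
\end{equation}

\subsubsection{Energy}

By a Schur complement, the number of eigenvalues of $SS^\dagger$ above $\lambda$ is the number of negative eigenvalues of $\Lambda_\lambda-\cB-\cA$. This is the number of eigenvalues of $\mathcal C=G^{1/2}\cA G^{1/2}$ above $1$. By \eqref{eq:FGF}, the spectrum of $\mathcal C$ consists of zeros and of the numbers $\pm\sqrt{\kappa_k(\lambda)}+o(1)$.

Fix a small $\eta>0$. By \eqref{eq:mono}, $\kappa_k(\theta_k+\eta)\le1-c$ for all $k\le K$, and $\kappa_k(\theta_k-\eta)\ge1+c$ for $k\le K_+$. Hence $\lambda_k\le\theta_k+o(1)$, with asymptotic equality for $k\le K_+$. For $k>K_+$, interlacing bounds $\lambda_k$ below by the $(k+K)$-th eigenvalue of $BB^\dagger$, and Lemma~\ref{lem:edge} applies. With \eqref{eq:value}, this proves (i).

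\subsubsection{Errors on the modes and on the trajectory}

For $k\le K_+$, consider the trial vector
\[
\tilde w_k=(\tilde v_k,\tilde u_k)=G(\theta_k)\,a_k\ .
\]
Equations \eqref{eq:FGF} and \eqref{eq:system} give $\cF^\dagger\tilde w_k=(r_k,\hat r_k)+o(1)$, hence $\cA\tilde w_k=a_k+o(1)$. Thus $(\Lambda_{\theta_k}-\cB-\cA)\tilde w_k=o(1)$, which means that
\[
\tilde u_k=S^\dagger\tilde v_k+o(1)\ ,\qquad SS^\dagger\tilde v_k=\theta_k\tilde v_k+o(1)\ .
\]
Apply the second formula of \eqref{eq:res} to $I_{K_+}\otimes\cB$. For bounded symmetric $D$, it gives
\begin{equation}\label{eq:two}
\tilde w_k^\dagger D\tilde w_l=a_k^\dagger\cT_{kl}^{-1}[D]a_l+o(1)=\Tr D\cQ_{kl}+o(1)\ .
\end{equation}
With $D=\Pi$, we see that the $\tilde v_k$ are asymptotically orthonormal. By (i) and $\lambda_{K+1}\le\|B\|^2$, near each limit of the $\theta_k$ with $k\le K_+$ there are exactly as many eigenvalues as trial vectors. We can therefore choose the signs, or the basis in case of ties, so that $(v_k,u_k)=\tilde w_k+o(1)$. By \eqref{eq:res},
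\begin{equation}\label{eq:lin}
v_k\cdot L_l=R^{kl}+o(1)\ ,\qquad
u_k\cdot\chi_l=\sum_mR^{km}\chi_l^\dagger h(\theta_k)\chi_m+o(1)=\frac1T\Tr_T\big[H(R\otimes I)\Omega_0\big]^{kl}+o(1)\ .
\end{equation}
For $k>K_+$ the same relations hold in expectation, since the sign is random and $r_k=0$. For all $k,l\le K$, part (i) gives $u_k\cdot u_l=v_k^\dagger SS^\dagger v_l=\theta_k\delta_{kl}+o(1)$. Expanding \eqref{eq:obs} and using \eqref{eq:value} proves (ii).

\subsubsection{No recovery below the transition}

For (iii), we must prove \eqref{eq:lin} in probability for $k>K_+$. Let $w=(v_k,u_k)$, $\lambda=\lambda_*+\delta$, $G=G(\lambda)$ and $\psi=G^{-1/2}w$. The eigenvector equation reads
\[
(I-\mathcal C)\psi=(\lambda-\lambda_k)\,G^{1/2}\Pi w\ .
\]
Since $G^{\rm c}=(\lambda-BB^\dagger)^{-1}$, the right side has squared norm at most $\delta+o(1)$. As no $\bar\kappa_l$ equals $1$, the spectrum of $\mathcal C$ stays away from $1$ by a margin independent of small $\delta$. Hence $|\psi|^2\le C\delta+o(1)$, with $C$ independent of $\delta$.

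Now $\cA w=G^{-1/2}\psi-(\lambda-\lambda_k)\Pi w$, and $\|G^{-1}\|\le C$ w.o.p. Letting $\delta\to0$ gives
\begin{equation}\label{eq:Aw}
\cA w=o(1)\ .
\end{equation}
The time block of this vector is $YL^\dagger v_k$, so (A1) yields $L^\dagger v_k=o(1)$. Finally,
\[
(u_k\cdot\chi_l)^2\le|\psi|^2\,\chi_l^\dagger h\chi_l+o(1)\le C\delta\,\lambda\kappa_1(\lambda)+o(1)\ ,
\]
because $\chi_l^\dagger h\chi_l\le\|\mathsf h\|$ and $\mathsf g\succeq1/\lambda$. If $\bar\kappa_1<\infty$, this gives $u_k\cdot\chi_l=o(1)$. The theorem is proved. \qed

\subsection{Errors on single components}

Reference \cite{LBM} also gives a local error $\rho_i=\frac12\E(\mathbf v_i-e_i)(\mathbf v_i-e_i)^\dagger$, where $\mathbf v_i\in\mathbb R^K$ collects the entries $v_i^{(k)}$ of the inferred modes. After symmetrization, and with $\hat q$ in place of the printed $q$, their formula is
\[
\rho_i=\tfrac12Q_i+\tfrac12e_ie_i^\dagger+\sym\big(P_i^{-1}\hat Re_ie_i^\dagger\big)+o(1)\ .
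\]
It follows from
\begin{equation}\label{eq:local}
\E v_i^{(k)}=g_i(\theta_k)\,e_i\cdot\hat r_k+o(1)\ ,\qquad\E v_i^{(k)}v_i^{(l)}=Q_i^{kl}+o(1)\ .
\end{equation}
Moments that are odd in a mode $k>K_+$ vanish, as predicted. The next statement treats the others, under some further conditions.

\begin{proposition}
Keep the hypotheses of the theorem.

(a) If $\xi_k^2\|\bar\Delta\|=o(T/\log T)$, then \eqref{eq:local} holds for $k,l\le K_+$ and every $i$ with $|e_i|\le C$.

(b) Suppose that no $\bar\kappa_l$ equals $1$, that $\bar\sigma_i\ge c$ for all $i$, and that $\cM_*$ is bounded. Then $\frac1N\sum_i|\E(v_i^{(k)})^2-Q_i^{kk}|\to0$ for $k>K_+$.
\end{proposition}

\begin{proof}
(a) Let $\mathbf 1_i$ be the $i$-th basis vector and $b=\cB\mathbf 1_i$. Let $G_{(i)}$ be the inverse of $\Lambda_\lambda-\cB$ with row and column $i$ removed, padded with zeros. Schur's formula is
\begin{equation}\label{eq:schur}
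G=G_{(i)}+G_{ii}\,(\mathbf 1_i+G_{(i)}b)(\mathbf 1_i+G_{(i)}b)^\dagger\ .
\end{equation}
An eigenvector satisfies $(v_k,u_k)=G(\lambda_k)\cF d_k$, with $d_k=(Y^\dagger u_k,L^\dagger v_k)$. Hence
\[
v_i^{(k)}=G_{ii}(\lambda_k)\big[(e_i,0)+\zeta(\lambda_k)\big]\cdot d_k\ ,\qquad\zeta(\lambda)=\sqrt N\,\cF^\dagger G_{(i)}(\lambda)\,b\ .
\]
Let $\mathcal I$ be a small fixed interval around $\theta_k$. W.o.p., $G$ and $G_{(i)}$ are bounded on $\mathcal I$. Condition on $Y$ and on the rows of $B$ other than $i$, and suppose that the bound on $G_{(i)}$ holds. Then $\zeta$ and $\zeta'$ are centered Gaussian, with variances at most $C\|\cF\|^2$. So $\zeta(\theta_k)$ and $\int_{\mathcal I}|\zeta'|^2$ have bounded moments on that event, and $\zeta(\lambda_k)=\zeta(\theta_k)+o(1)$.

The squared Lipschitz constant of $\sqrt{\lambda_k}$ in all the underlying Gaussians is $o(1/\log T)$. By (F2), $\mathbb P(\lambda_k\notin\mathcal I)=o(1/N)$. Since $(v_i^{(k)})^2\le N$, these squares are uniformly integrable. After the choice of signs or basis, $d_k=(\hat r_k,r_k)+o(1)$, so
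\[
v_i^{(k)}=g_i(\theta_k)\big[e_i\cdot\hat r_k+\sqrt N\,b^\dagger G_{(i)}(\theta_k)a_k\big]+o(1)\ .
\]
By \eqref{eq:schur}, $G_{(i)}(\theta_k)a_k=\tilde w_k+o(1)$. By \eqref{eq:two}, the conditionally Gaussian terms in brackets then have covariance $\alpha^{-1}\Tr\Sigma_i\cQ_{kl}^{\rm t}+o(1)$. Comparison with \eqref{eq:Q} gives \eqref{eq:local}.

(b) By \eqref{eq:Aw}, $w=(v_k,u_k)$ satisfies $w^\dagger\cB w=w^\dagger\Psi(\cM_*)w+o(1)$. Write $\cM_*=\diag(g,h)$. For weights $|\phi_i|\le1$, put
\[
D=\diag\Big((\phi_ig_i^2)_i\,,\ \frac1T\sum_i\phi_ig_i^2\,h\Sigma_ih\Big)\ ,\qquad J_{ij}=\frac{g_i^2}{T^2}\Tr\Sigma_ih\Sigma_jh\ .
\]
Lemma~\ref{lem:sf} at $X=\cM_*+tD$ gives $t\,w^\dagger\cT_{\cM_*}[D]w\le Ct^2+o(1)$ for small $t$ of either sign. Thus $w^\dagger\cT_{\cM_*}[D]w=o(1)$, where $\cT_{\cM_*}[D]=\diag(\phi-J^\dagger\phi,0)$. As $\phi$ is arbitrary, the vector $\pi_i=\E(v_i^{(k)})^2/N$ satisfies $\|\pi-J\pi\|_1\to0$. The vector $\pi^*_i=Q_i^{kk}/N$ satisfies $J\pi^*=\pi^*$ exactly.

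Since $\Sigma_i\succeq cZ$, $h\succeq I$ and $\Tr Z=T-O(1)$, all $J_{ij}$ and $\pi_i^*$ lie between $c/N$ and $C/N$. The stochastic matrix $J_{ij}\pi_j^*/\pi_i^*$ therefore contracts oscillations by a factor $1-c$. So $J^n\pi$ is within $\ell^1$ distance $C(1-c)^n$ of a multiple of $\pi^*$. For fixed $n$, $\|J^n\pi-\pi\|_1\to0$. Both $\pi$ and $\pi^*$ sum to $1$, hence $\|\pi-\pi^*\|_1\to0$.
\end{proof}

\section{Checks on solvable cases}
\label{sec:checks}

\subsection{One mode in white noise}

Take $K=1$ and $\Sigma_i=\sigma^2I$, ignore the centering, and put $s=\E|Y|^2=\operatorname{var}(x)+\xi^2$. Then $g$ and $h$ are scalars. With $m=gh$, Eq.~\eqref{eq:gh} becomes $h=1+\sigma^2m/\alpha$ and $\lambda=(1/m+\sigma^2)h$. The minimum of $\lambda$ is at $m=\sqrt\alpha/\sigma^2$, so $\bar\kappa_1=s\sqrt\alpha/\sigma^2$. Above the transition, $m=1/s$ at $\lambda=\theta_1$. Equations \eqref{eq:ward} and \eqref{eq:Q} give $1=R^2+g^2\sigma^2\theta_1/\alpha$, that is,
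\begin{equation}
R^2=\frac{\alpha s^2-\sigma^4}{s(\alpha s+\sigma^2)}\ .
\end{equation}
After the change of units $\sigma^2\to\sigma^2/N$, this is the one-mode formula of \cite{LBM}.

\subsection{Isolated noise sources and slow fluctuations}

Take $K=2$, $Z=I$ and $\mathcal X=0$. Let $\bar\sigma_i=1$ for $i\ge2$, and let $\bar\sigma_1=\sigma$ be a large constant, so that (A2) fails. Separating the first row of $S$ gives $E_{GS}\le\alpha\sigma^2+C+o(1)$, with $C$ independent of $\sigma$. Now take any stationary point with $P_i\succ0$ and $H\succ0$. Equation \eqref{eq:sp1} gives $H\succeq I$, and $P_1\succ0$ then gives $\hat U\succ\frac2N\Tr\Sigma_1$. Hence $\mathcal E=\frac12\Tr\hat U\ge2\alpha\sigma^2-o(1)$. No such stationary point gives the correct energy.

Kernel fluctuations also violate (A2) when they are of order one and the signal has only a few Fourier modes, since $\mathcal X$ then has bounded rank. If $K_+=K$, the theorem applies as it stands. Otherwise one can condition on this low-rank noise and count it as part of the signal in \eqref{eq:S}. In the same way, if $\|\bar\Delta\|$ is of order $T$, the matrix $Y^\dagger Y$ remains random in the limit, and one should condition on $\delta\bar x$.

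\section{Conclusion}
\label{sec:concl}

The replica formulas of \cite{LBM} follow from one comparison inequality, one integration by parts and the convexity of $X\mapsto X^{-1}+\cS[X]$. The proof also shortens their evaluation. One iterates Eq.~\eqref{eq:gh}, finds the roots of $K$ monotone functions, and solves the linear system \eqref{eq:system}.

Two finer questions are left open. At the exact threshold $\bar\kappa_k=1$, we obtain the energy and the sign-averaged errors, but not the concentration of the errors. For modes that are not recovered, we obtain the local errors for all but a vanishing fraction of the components, and only when $\cM_*$ stays bounded.

\end{document}
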